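\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\def\R{\mathbb R}
\def\C{\mathbb C}
\def\X{\mathbb X}
\def\Y{\mathbb Y}
\def\U{\mathbb U}
\def\V{\mathbb V}
\def\A{\mathbb A}
\def\B{\mathbb B}
\def\Z{\mathbb Z}
\def\W{\mathcal W}
\def\D{\mathcal D}
\def\fif{\varphi}
\def\eps{\varepsilon}
\def\ka{\kappa}
\def\const{\mathrm{const}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{TRANSFORMATIONS OF HV TYPE THAT PRESERVE FREENESS OF BOUNDED RANDOM VARIABLES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
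The free HV property takes a free pair of positive variables $\X,\Y$ to $\U=f(\X)^{1/2}\Y f(\X)^{1/2}$ and $\V=g(\U)^{-1/2}\X g(\U)^{-1/2}$, where $f(x)=g(x)=1/(1+x)$. We let $f$ and $g$ be arbitrary positive Borel functions and find all cases in which $\U$ and $\V$ are free. We assume that the operators are bounded with bounded inverses, and that $f(\X)$ and $\Y$ are not scalars. The functions must be M\"obius and $\Y$ must be free Meixner. Up to scaling, the solutions form one explicit four-parameter family, built from Askey--Wilson laws with $q=0$ and their limits. The same parametrization solves the problem when one or both products are replaced by sums. We also show that, for general M\"obius $f$ and $g$, constant regressions of $\V$ and $\V^{-1}$ on $\U$ do not imply freeness.
\end{abstract}

\maketitle

\section{Introduction}

Several classical theorems say that a given map of the plane sends an independent pair to an independent pair only for a few special laws. A number of them remain true when independence is replaced by freeness. In this paper the map itself is one of the unknowns.

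Hamza and Vallois \cite{HV} observed that if $X$ and $Y$ are independent Kummer and Gamma variables with matching parameters, then $Y/(1+X)$ and $X(1+Y/(1+X))$ are independent. Piliszek \cite{Pil} introduced the free--Kummer distribution and proved a free version of this \textbf{HV property}: if $\X$ and $\Y$ are free, invertible, free--Kummer and free--Poisson with matching parameters, then
\begin{equation}\label{hv}
\U=(1+\X)^{-1/2}\,\Y\,(1+\X)^{-1/2}\qquad\text{and}\qquad \V=(1+\U)^{1/2}\,\X\,(1+\U)^{1/2}
\end{equation}
are free. The same paper characterizes the two laws by constancy of $\fif(\V|\U)$ and $\fif(\V^{-1}|\U)$. \'Swieca \cite{Sw24} clarified the range of parameters and added further regression characterizations.

With $f(x)=g(x)=1/(1+x)$, formula \eqref{hv} reads
\begin{equation}\label{mult}
\U=f(\X)^{1/2}\,\Y\,f(\X)^{1/2},\qquad \X=g(\U)^{1/2}\,\V\,g(\U)^{1/2}.
\end{equation}
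So each of $\X$ and $\U$ is a function of the other one, perturbed by a free noise. Other known freeness properties have the same shape, if the noise may also be additive:
\begin{itemize}
\item the Kac--Bernstein property \cite{Nica}: $\U=\X+\Y$ and $\X=\frac12\U+\V$;
\item the Lukacs property \cite{BB,Szp15}: $\U=\X+\Y$ and $\X=\U^{1/2}\V\U^{1/2}$;
\item the Matsumoto--Yor property \cite{Szp17,Sw21}: after inverting two of the variables, $\U=\X^{-1}+\Y$ and $\X=\U^{-1}+\V$.
\end{itemize}
In all these works the functions are fixed in advance.

We ask what is special about $1/(1+x)$. \emph{For which functions $f$ and $g$, and which laws, can \eqref{mult} hold with $\Y$ free from $\X$ and $\V$ free from $\U$?} For commutative variables, questions of this kind have been studied under smoothness assumptions, by differentiating an equation for the densities. The closest work is that of Koudou and Vallois \cite{KV}, who found the smooth decreasing bijections $h$ for which $h(X+Y)$ and $h(X)-h(X+Y)$ can be independent; see also \cite{ZH}. A free pair has no joint density to differentiate, and we know of no earlier free result with unknown functions.

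We answer the question for bounded variables, with each of the two noises additive or multiplicative. The factors in a product are assumed to have spectra in $(0,\infty)$, and $f(\X)$ and $\Y$ are assumed not to be scalars. The functions are only Borel, and nothing else is assumed about the laws. It turns out that $f$ and $g$ must be M\"obius. Up to affine changes, all solutions are given by one set of formulas with five parameters $k\in[0,1)$ and $a,b,c,d>0$, tied by the single equation
\[
\frac{a+b}{1+kab}=\frac{c+d}{1+kcd}.
\]
Conversely, every such choice of parameters gives a solution. The Kac--Bernstein, Lukacs, Matsumoto--Yor and HV properties are thus special cases of one freeness property. Another special case is \eqref{hv} with $1+x$ replaced by $1-x$, which has no commutative counterpart.

The distributions are introduced in Section~\ref{sec3} and the freeness property is stated in Section~\ref{sec4}. The main result is the converse, Theorem~\ref{main} in Section~\ref{sec5}. There we also show that, for general $f$ and $g$, the regression conditions of \cite{Pil} are strictly weaker than freeness. The proofs follow the concluding remarks.

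\section{Preliminaries}\label{sec2}

We refer to \cite{MS} for the basic notions of free probability. Throughout, $(\mathcal A,\fif)$ is a von Neumann algebra with a faithful normal tracial state. A \emph{random variable} is a self--adjoint element of $\mathcal A$, so it is bounded. It is \emph{positive} if its spectrum lies in $(0,\infty)$, and \emph{non-degenerate} if it is not a scalar. We write $\fif(\cdot|\X)$ for the conditional expectation onto $W^*(\X)$.

Two free non-degenerate variables never commute. Indeed, after centering, $\fif(\X\Y\X\Y)=0<\fif(\X^2\Y^2)$.

\subsection{Systems of HV type}
The following notation treats sums and products together. For $\eps\in\R$ let $e(x)=1+\eps x$. If $e(\A)$ and $e(\Y)$ are positive, put
\[
\A\circ_\eps\Y=\A+e(\A)^{1/2}\,\Y\,e(\A)^{1/2}.
\]
Then $\A\circ_0\Y=\A+\Y$, while $e(\A\circ_\eps\Y)=e(\A)^{1/2}e(\Y)e(\A)^{1/2}$.

\begin{definition}\label{def}
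A \emph{system of HV type} consists of real numbers $\eps,\eps'$, random variables $\X,\Y,\U,\V$ and bounded real Borel functions $f,g$ with the following properties. With $\A=f(\X)$ and $\B=g(\U)$,
\[
\U=\A\circ_\eps\Y,\qquad \X=\B\circ_{\eps'}\V .
\]
Moreover $\X$ and $\Y$ are free, $\U$ and $\V$ are free, and $\A$ and $\Y$ are non-degenerate.
\end{definition}

The functions $f$ and $g$ matter only almost everywhere with respect to the laws of $\X$ and $\U$. A prime always marks an object attached to the second equation, as in $e'(x)=1+\eps'x$. It never denotes a derivative.

Let $e(m)>0$ and $\lambda\ne0$. The following substitutions turn a system into a system:
\begin{itemize}
\item[(T1)] $(\A,\Y)\mapsto\big(\A+m\,e(\A),\ (\Y-m)/e(m)\big)$;
\item[(T2)] $(\U,\A,\Y,\eps)\mapsto\big((\U-m)/\lambda,\ (\A-m)/\lambda,\ e(m)\Y/\lambda,\ \lambda\eps/e(m)\big)$.
\end{itemize}
We call them, and their analogues for $(\X,\B,\V,\eps')$, \emph{trivial changes}. They multiply $e(\A)$, $e(\Y)$ and $e(\U)$ by positive constants.

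\subsection{Analytical tools}
Let $G_\Z(z)=\fif((z-\Z)^{-1})$ be the Cauchy transform. If $e(\Z)$ is positive, then
\[
T_\Z(z)=\fif\big(e(\Z)(z-\Z)^{-1}\big)=e(z)G_\Z(z)-\eps
\]
is invertible near $\infty$. Define $\ka_\Y$ near $0$ by the first of the identities
\begin{equation}\label{kappa}
\ka_\Y(T_\Y(y))=y-\frac1{G_\Y(y)},\qquad G_\Y(y)=\frac{T_\Y(y)}{e(\ka_\Y(T_\Y(y)))};
\end{equation}
the second one follows. For $\eps=0$ this is the $r$--transform of $\Y$. For $\eps\neq0$ we have $e(\ka_\Y(\eps t))=1/S_{e(\Y)}(t)$. Hence $\ka_\Y$ determines the law of $\Y$. If $\A$ and $\Y$ are free and $\U=\A\circ_\eps\Y$, the additivity of the $r$--transform and the multiplicativity of the $S$--transform both take the form
\begin{equation}\label{conv}
T_\U^{-1}(t)=T_\A^{-1}(t)+e\big(T_\A^{-1}(t)\big)\,\ka_\Y(t).
\end{equation}

We use four standard facts on boundary values. An analytic map $\C^+\to\C^+$ has finite non-tangential limits almost everywhere. If $G$ is the Cauchy transform of a finite complex measure, the absolutely continuous part of the measure has density $(G(u-i0)-G(u+i0))/(2\pi i)$. If the measure is positive, its singular part is carried by the points $u$ with $|G(u+i\delta)|\to\infty$ as $\delta\downarrow0$. Finally, by the Luzin--Privalov theorem \cite[Ch.~8]{CL}, a meromorphic function on $\C^+$ with non-tangential limit $0$ on a set of positive measure is identically zero.

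\subsection{Conditional expectations of resolvents}
Let $\Y$ be free from $\X$, let $\A=f(\X)$ and $\U=\A\circ_\eps\Y$. Put
\[
R(z)=e(\U)(z-\U)^{-1},\qquad T=T_\U .
\]

\begin{proposition}[Biane \cite{Biane}]\label{sub}
There is an analytic function $\Omega$ on $\C\setminus\R$, with $\Omega(\C^+)\subset\C^+$ and $\Omega(\bar z)=\overline{\Omega(z)}$, such that
\[
\fif(R(z)|\X)=R_0(z):=e(\A)(\Omega(z)-\A)^{-1}.
\]
\end{proposition}

In particular $T=T_\A\circ\Omega$. So $\Omega$ is analytic in $\D=\C\setminus[-K,K]$ for large $K$ and has a simple pole at $\infty$. If $\fif(\Y)=0$, then $\fif(\U|\X)=\A$ and $\Omega(z)/z\to1$. If $\eps\ne0$, then $\Omega(z)\to-1/\eps$ as $z\to-1/\eps$, because $R(-1/\eps)=-\eps$.

The \emph{overlap measure} of $\X$ and $\U$ is the probability measure $\sigma$ on $\R^2$ such that $\int p(x)q(u)\,d\sigma=\fif(p(\X)q(\U))$ for bounded Borel $p,q$; see \cite{FNS}. By Proposition~\ref{sub}, its conditional laws $\sigma_x$ given $x$ satisfy
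\begin{equation}\label{sigmax}
\int\frac{e(u)}{z-u}\,\sigma_x(du)=\frac{e(f(x))}{\Omega(z)-f(x)}.
\end{equation}

We also need products of two resolvents. Define the symmetric function
\begin{equation}\label{J}
J(z,v)=e(z)\frac{\Omega(z)-\Omega(v)}{z-v}-e(\Omega(z))=e(v)\frac{\Omega(z)-\Omega(v)}{z-v}-e(\Omega(v)).
\end{equation}

\begin{proposition}\label{two}
Let $Z\in W^*(\X)$ and $N(z)=\fif(ZR_0(z))$. Let $z,v\in\D$.
\begin{itemize}
\item[(a)] If $T(z)\neq T(v)$, then
\[
\fif(R(z)ZR(v)|\X)=\Big(Z\,e(\A)+J(z,v)\frac{N(z)-N(v)}{T(z)-T(v)}\Big)(\Omega(v)-\A)^{-1}R_0(z).
\]
\item[(b)] If $\fif(\Y)=0$, then $\fif\big((\U-\A)ZR(z)|\X\big)$ is a scalar multiple of $R_0(z)$.
\end{itemize}
\end{proposition}

For $\eps\ne0$ and $Z$ a function of $\A$, part (a) is due to \'Swieca \cite[Cor.~4.3]{Sw24}. We include a short proof of the form above, based on Haagerup's factorization of the resolvent \cite{Haa}.

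\section{A family of distributions extending the free--Kummer law}\label{sec3}

Fix $k\in[0,1)$ and write
\[
x\oplus y=\frac{x+y}{1+kxy},\qquad x_+=x\oplus1,\qquad x_{++}=(x_+)_+ .
\]
The operation $\oplus$ is commutative and associative. The map $x\mapsto x_+$ is M\"obius, and $(-x_+)_+=-x$. For $a_1,\dots,a_4>0$ let $\W_k(a_1,\dots,a_4)$ be the probability law with density
\[
\frac1{\mathcal Z}\,\frac{(1+ky)\sqrt y}{(y+a_1^2)(y+a_2^2)(y+a_3^2)(y+a_4^2)},\qquad y>0 .
\]

\begin{remark}\label{hat}
For $k>0$ put $\hat x=(1-\sqrt k\,x)/(1+\sqrt k\,x)$. This maps $(0,\infty)$ onto $(-1,1)$ and turns $\oplus$ into multiplication. The substitution $\sqrt{ky}=\tan(\vartheta/2)$ turns $\W_k$ into the Askey--Wilson law with $q=0$, whose density is proportional to $\sin^2\vartheta\,\prod_j|1-\hat a_j\exp(i\vartheta)|^{-2}$. The laws $\W_0$ are limits of these.
\end{remark}

Their transforms are expressed through the functions
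\[
\chi_{c,d}(\zeta)=\frac{1-k\zeta^2}{(\zeta+c)(\zeta+d)},
\]
which satisfy
\begin{equation}\label{chi}
\frac1{\chi_{c,d}(\zeta)}=cd+(1+kcd)\,\frac{\zeta\,(\zeta+(c\oplus d))}{1-k\zeta^2}.
\end{equation}

\begin{lemma}\label{transform}
Let $\eps=a^2-b^2$ and let $\Z$ have the law of $1/(\eta+b^2)$, where $\eta\sim\W_k(a,b,c,d)$. Then
\[
T_\Z\Big(\frac1{b^2-\zeta^2}\Big)=\frac{\pi}{\mathcal Z\,(c+d)}\big(\chi_{c,d}(\zeta)-\chi_{c,d}(b)\big),\qquad \Re\zeta>0 .
\]
The function $\chi_{c,d}$ has a negative derivative on $(0,\infty)$.
\end{lemma}

\begin{definition}
Let $\theta=(k;a,b,c,d)$ with $k\in[0,1)$ and $a,b,c,d>0$, and let $\theta'=(k;c,d,a,b)$. Put
\[
\eps=a^2-b^2,\qquad\eps'=c^2-d^2,\qquad \ell=\frac{(1-k)(a_++b_+)}{(a+b)(1+ka)(1+kb)},
\]
so that $\ell\eps=a_+^2-b_+^2$. Let $\mu_\theta$ be the law of $1/(\xi+d^2)$, where $\xi\sim\W_k(a_+,b_+,c,d)$. Let $f_\theta$ be the M\"obius function with
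\[
f_\theta\Big(\frac1{\xi+d^2}\Big)=\frac{\ell}{\xi+b_+^2}.
\]
We call $\theta$ \emph{balanced} if $a\oplus b=c\oplus d$.
\end{definition}

Thus $\mu_{\theta'}$ is the law of $1/(\eta+b^2)$, where $\eta\sim\W_k(a,b,c_+,d_+)$. For $\X\sim\mu_\theta$ and $\A=f_\theta(\X)$ define
\begin{equation}\label{param}
z_\zeta=\frac1{b^2-\zeta^2},\qquad s_\zeta=\frac\ell{b_+^2-\zeta_+^2},\qquad \tau(\zeta)=T_\A(s_\zeta),\qquad\ka(\zeta)=\frac{z_\zeta-s_\zeta}{e(s_\zeta)},
\end{equation}
at first for $\Re\zeta>0$. By the next lemma all four functions are rational.

\begin{lemma}\label{formulas}
There are constants $C_1,C_2,C_3>0$ and $C_0\in\R$, real-analytic in $\theta$ for $k>0$ and continuous up to $k=0$, such that
\[
\tau=C_1\big(\chi_{c_+,d_+}-\chi_{c_+,d_+}(b)\big),\qquad
\ka=C_0+C_2\,\chi_{a_{++},b},\qquad
e(\ka(\zeta))=C_3\frac{(\zeta+a)(\zeta+b_{++})}{(\zeta+b)(\zeta+a_{++})}.
\]
\end{lemma}

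To describe overlap measures we use the coordinates $x=1/(\xi+d^2)$, $u=1/(\eta+b^2)$ and the symmetric polynomial
\[
\Pi(\xi,\eta)=(1-k^2\xi\eta)^2+(\xi-\eta)^2+2(\xi+\eta)(1+k^2\xi\eta)+8k\xi\eta .
\]

\begin{lemma}\label{kernel}
Let the law of $\X$ be carried by $(0,d^{-2})$, let $\Y$ be free from $\X$, and let $\U=f_\theta(\X)\circ_\eps\Y$. Suppose that $\Omega(z_\zeta)=s_\zeta$ for non-real $\zeta$ with $\Re\zeta>0$. Then $\sigma_x$ is the measure
\[
\frac{2(1-k)}{\pi\ell}\,\frac{(\xi+a_+^2)(\xi+b_+^2)\,(1+k\eta)\sqrt\eta}{(\eta+a^2)(\eta+b^2)\,\Pi(\xi,\eta)}\,d\eta,\qquad\eta>0 .
\]
\end{lemma}

\begin{proposition}\label{noise}
Consider the condition
\begin{equation}\label{cond}
e(\Y)\text{ is positive}\qquad\text{and}\qquad\ka_\Y(\tau(\zeta))=\ka(\zeta)\ \text{ for $\zeta$ near }b .
\end{equation}
\begin{itemize}
\item[(a)] If $\theta$ is balanced, exactly one compactly supported law $\nu_\theta$ satisfies \eqref{cond}. It is a non-degenerate free Meixner law, that is, its Jacobi parameters are constant from the second one on.
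\item[(b)] Let $\theta$ be arbitrary, let $\X\sim\mu_\theta$, and let $\Y$ be free from $\X$ and satisfy \eqref{cond}. Then $\U=f_\theta(\X)\circ_\eps\Y$ has the law $\mu_{\theta'}$, and $\Omega(z_\zeta)=s_\zeta$. The overlap measure has density proportional to
\begin{equation}\label{overlap}
\frac{(1+k\xi)\sqrt\xi\;(1+k\eta)\sqrt\eta}{(\xi+c^2)(\xi+d^2)(\eta+a^2)(\eta+b^2)\,\Pi(\xi,\eta)} .
\end{equation}
\end{itemize}
\end{proposition}

For $k>0$ the classical law \eqref{overlap} is known. In the coordinates of Remark~\ref{hat} it is a two-dimensional law of the Askey--Wilson process of Bryc and Weso{\l}owski \cite{BW} with $q=0$; see also \cite{BMW}.

\section{The freeness property}\label{sec4}

\begin{theorem}\label{direct}
Let $\theta$ be balanced and let $\X\sim\mu_\theta$ and $\Y\sim\nu_\theta$ be free. Define $\U$ and $\V$ by
\[
\U=f_\theta(\X)\circ_\eps\Y,\qquad \X=f_{\theta'}(\U)\circ_{\eps'}\V .
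\]
Then $\U$ and $\V$ are free, $\U\sim\mu_{\theta'}$ and $\V\sim\nu_{\theta'}$.
\end{theorem}

The first noise is additive exactly when $a=b$, and the second one exactly when $c=d$. The choice $\theta=(0;1,2,1,2)$ gives the following variant of \eqref{hv}.

\begin{corollary}\label{minus}
Let $\Y$ be free--Poisson with rate $27/2$ and jump size $1/64$. Let $\X$ be free from $\Y$, with density proportional to
\[
\frac{(x-\frac5{32})^{1/2}\,(\frac58-x)^{3/2}}{x(1-x)},\qquad \tfrac5{32}<x<\tfrac58 .
\]
Then $\U=(1-\X)^{-1/2}\Y(1-\X)^{-1/2}$ has the law of $\X$, the variable $\V=(1-\U)^{1/2}\X(1-\U)^{1/2}$ has the law of $\Y$, and $\U$ and $\V$ are free.
\end{corollary}

\begin{remark}
No such property holds for commutative variables. Suppose that $X\in(0,1)$ and $Y>0$ are independent, and that $U=Y/(1-X)\in(0,1)$ is independent of $V=X(1-U)$. The essential suprema satisfy $u_*=y_*/(1-x_*)$ with $x_*<1$. Whenever $U$ is close to $u_*$, the variable $X$ is close to $x_*$, so $V$ is close to $x_*(1-u_*)$. By independence $V$ is constant. Then $Y=(1-V/X)(1-X)$ is a function of $X$, so it is constant too.
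\end{remark}

\section{Characterization of the systems of HV type}\label{sec5}

\subsection{The characterization theorem}

\begin{theorem}\label{main}
Every system of HV type can be brought by trivial changes to the form
\[
f=f_\theta,\quad g=f_{\theta'},\quad\eps=a^2-b^2,\quad\eps'=c^2-d^2,\quad\X\sim\mu_\theta,\quad\Y\sim\nu_\theta
\]
with a balanced $\theta=(k;a,b,c,d)$. In particular $f$ and $g$ agree almost everywhere with M\"obius functions, each of $\X$ and $\U$ has a density supported on one interval, and $\Y$ and $\V$ have free Meixner laws.
\end{theorem}

Together with Theorem~\ref{direct}, this answers the question from the introduction.

\begin{corollary}\label{multcor}
Let $\X$ and $\Y$ be free positive random variables. Let $f$ and $g$ be Borel functions, and define $\U$ and $\V$ by \eqref{mult}. Assume that $f(\X)$ and $g(\U)$ are bounded and positive, and that $f(\X)$ and $\Y$ are non-degenerate.

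Then $\U$ and $\V$ are free if and only if there is a balanced $\theta$ with $a\ne b$ and $c\ne d$ such that, up to a positive constant factor in each of the four coordinates,
\[
(\X,f(\X))\sim\Big(\frac{\xi+c^2}{\xi+d^2},\ \frac{\xi+a_+^2}{\xi+b_+^2}\Big),\qquad
(\U,g(\U))\sim\Big(\frac{\eta+a^2}{\eta+b^2},\ \frac{\eta+c_+^2}{\eta+d_+^2}\Big),
\]
where $\xi\sim\W_k(a_+,b_+,c,d)$ and $\eta\sim\W_k(a,b,c_+,d_+)$. Every such $\theta$ occurs.
\end{corollary}

\begin{remark}
The known properties are located by comparing their functions $f,g$ with $f_\theta,f_{\theta'}$. All of them have $k>0$.
\begin{center}
\begin{tabular}{ll}
Kac--Bernstein: & $a=b=c=d=k^{-1/2}$;\\
Lukacs: & $a=b=d=k^{-1/2}\ne c$;\\
Matsumoto--Yor: & $a=b\neq c=d$ and $kac=1$;\\
HV: & $b=c_+$, $d=a_+$ and $(ka^2-1)(kc^2-1)<0$.
\end{tabular}
\end{center}
So the free--Kummer law of $\X$ in \eqref{hv} is a M\"obius image of $\W_k(a_+,a_+,c,c_{++})$.
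\end{remark}

\subsection{Regression conditions}
For the map \eqref{hv}, two constant regressions already identify the laws \cite{Pil,Sw24}. In Corollary~\ref{multcor} freeness cannot be weakened in this way.

\begin{proposition}\label{regr}
There are free, positive, non-degenerate $\X$ and $\Y$ and M\"obius functions $f$ and $g$, with $f(\X)$ and $g(\U)$ bounded and positive, such that for the variables defined by \eqref{mult} both $\fif(\V|\U)$ and $\fif(\V^{-1}|\U)$ are scalars, but $\U$ and $\V$ are not free.
\end{proposition}

\section{Concluding remarks}

The free and the classical problems differ in both directions. Corollary~\ref{minus} has no classical version. On the other hand, a classical solution $(X,Y,U,V)$ gives new solutions $(X^p,Y^r,U^r,V^p)$, so functions such as $(1+x^{1/p})^{-r}$ are admissible there. By Theorem~\ref{main}, no bounded free system has a non-M\"obius function.

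Two problems are left open. The proof of Theorem~\ref{main} uses the resolvent near $\infty$ and near $-1/\eps$, so it does not cover unbounded variables or factors with $0$ in the spectrum. Also, Proposition~\ref{regr} shows that the regression conditions have additional solutions, but we do not describe all of them.

\section{Proofs of Sec.~\ref{sec2}}

\subsection{Proof of Proposition~\ref{two}}
\begin{proof}
By analytic continuation it is enough to take $z$ and $v$ large. Put $\omega=e(\A)^{1/2}$, $t=T(z)$, $\ka=\ka_\Y(t)$, $y=T_\Y^{-1}(t)$ and $G=G_\Y(y)$. The elements
\[
\alpha=R_0(z)/t-1\in W^*(\X),\qquad\beta=(y-\Y)^{-1}/G-1\in W^*(\Y)
\]
are centered. As $z\to\infty$, $\alpha$ stays bounded and $\beta\to0$. By \eqref{conv}, $z-\A=(\Omega(z)-\A)e(\ka)+\ka\, e(\A)$. Together with \eqref{kappa} this gives
\[
G\,\omega^{-1}(z-\U)\omega^{-1}=(1+\alpha)^{-1}+(1+\beta)^{-1}-1=(1+\beta)^{-1}(1-\beta\alpha)(1+\alpha)^{-1}.
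\]
The inverse of the right-hand side is $(1+\alpha)+(1+\alpha)\sum_{n\ge0}\beta(\alpha\beta)^n(1+\alpha)$. Since $R(z)=e(z)(z-\U)^{-1}-\eps$, we get
\[
R(z)=R_0(z)+H_zW_zH_z,\qquad H_z=\omega(\Omega(z)-\A)^{-1}.
\]
Here $W_z$ is a norm convergent sum of alternating products of centered elements of $W^*(\Y)$ and $W^*(\X)$, each beginning and ending in $W^*(\Y)$.

For two such sums $W_1,W_2$ and $Z_1\in W^*(\X)$, freeness and traciality give $\fif(W_1|\X)=0$ and $\fif(W_1Z_1W_2|\X)=\fif(Z_1)\fif(W_1W_2)$. Part (b) follows with $W_1=\Y$, because $\U-\A=\omega\Y\omega$ and $\omega H_z=R_0(z)$. We also obtain
\[
\fif(R(z)ZR(v)|\X)=ZR_0(z)R_0(v)+\fif(W_zW_v)\,\fif(ZH_zH_v)\,H_zH_v .
\]
For $Z=1$ the left-hand side is known from Proposition~\ref{sub} and the identity $(v-z)R(z)R(v)=e(z)R(z)-e(v)R(v)$. The comparison gives $\fif(W_zW_v)\fif(H_zH_v)=J(z,v)$. Finally $H_zH_v=(R_0(z)-R_0(v))/(\Omega(v)-\Omega(z))$, so
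\[
\frac{\fif(ZH_zH_v)}{\fif(H_zH_v)}=\frac{N(z)-N(v)}{T(z)-T(v)}.
\]
This proves (a).
\end{proof}

\section{Proofs of Sec.~\ref{sec3}}

\subsection{Proof of Lemma~\ref{transform}}
\begin{proof}
We have $\int_0^L\sqrt y\,(y+a^2)^{-1}dy=2\sqrt L-\pi a+o(1)$ as $L\to\infty$. For $n\geq3$ and distinct $a_j>0$, partial fractions therefore give
\begin{equation}\label{pf}
\int_0^\infty\frac{(1+ky)\sqrt y\,dy}{\prod_{j=1}^n(y+a_j^2)}=\sum_{i=1}^n\frac{-\pi\,a_i(1-ka_i^2)}{\prod_{j\ne i}(a_j^2-a_i^2)} .
\end{equation}
For $n=3$ this simplifies to
\[
\int_0^\infty\frac{(1+ky)\sqrt y\,dy}{(y+\zeta^2)(y+c^2)(y+d^2)}=\frac{\pi\,(\chi_{c,d}(\zeta)+k)}{c+d},
\]
which extends to all $c,d>0$ and $\Re\zeta>0$. The sign of the derivative of $\chi_{c,d}$ follows. It remains to integrate the identity
\begin{equation}\label{res}
\frac{e(u)}{z_\zeta-u}=(\eta+a^2)(\eta+b^2)\Big(\frac1{\eta+\zeta^2}-\frac1{\eta+b^2}\Big),\qquad u=\frac1{\eta+b^2},
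\end{equation}
against $\W_k(a,b,c,d)$.
\end{proof}

\subsection{Proof of Lemma~\ref{formulas}}
\begin{proof}
We use the identities
\[
x_+-\zeta_+=\frac{(1-k)(x-\zeta)}{(1+kx)(1+k\zeta)},\qquad x+\zeta_+=\frac{(1+kx)(\zeta+x_+)}{1+k\zeta},\qquad
1-k\zeta_+^2=\frac{(1-k)(1-k\zeta^2)}{(1+k\zeta)^2}.
\]
By the last two, $\chi_{c,d}(\zeta_+)$ is a positive multiple of $\chi_{c_+,d_+}(\zeta)$. So the formula for $\tau$ is Lemma~\ref{transform} applied to $\A/\ell$, with parameters $(a_+,b_+,c,d)$, at the point $\zeta_+$.

Next, $e(\ka)=e(z_\zeta)/e(s_\zeta)$, where
\[
e(z_\zeta)=\frac{a^2-\zeta^2}{b^2-\zeta^2},\qquad e(s_\zeta)=\frac{a_+^2-\zeta_+^2}{b_+^2-\zeta_+^2}.
\]
The first two identities give the formula for $e(\ka)$, with $C_3=\frac{(1+ka)(1+kb_+)}{(1+kb)(1+ka_+)}$. Thus $e(\ka)=C_3\chi_{a_{++},b}/\chi_{a,b_{++}}$. Since $a\oplus b_{++}=a_{++}\oplus b$, by \eqref{chi} this is an affine function of $\chi_{a_{++},b}$. Subtracting $1$ and dividing by $\eps$ we get the formula for $\ka$, with
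\[
C_0=\frac{k(2+ka+kb)}{(a+b)(1+kb)^2},\qquad C_2=\frac{2(1+ka)}{(a+b)(1+kb)^2(1+ka_+)} .
\]
The case $a=b$ follows by continuity.
\end{proof}

\subsection{Proof of Lemma~\ref{kernel}}
\begin{proof}
As in \eqref{res}, the right-hand side of \eqref{sigmax} at $z=z_\zeta$ equals
\[
\ell^{-1}(\xi+a_+^2)(\xi+b_+^2)\Big(\frac1{\xi+\zeta_+^2}-\frac1{\xi+b_+^2}\Big).
\]
This is bounded for $\Re\zeta\ge0$, so $\sigma_x$ is absolutely continuous. The point $u+i0$ corresponds to $\zeta=i\sqrt\eta$. There $|\xi(1+k\zeta)^2+(1+\zeta)^2|^2=\Pi(\xi,\eta)$, and so
\[
-\Im\frac1{\xi+\zeta_+^2}=\frac{2(1-k)(1+k\eta)\sqrt\eta}{\Pi(\xi,\eta)}.
\]
Since $|du|/e(u)=d\eta/((\eta+a^2)(\eta+b^2))$, Stieltjes inversion finishes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{noise}}
\begin{proof}
(a) For balanced $\theta$ we have $a_{++}\oplus b=c_+\oplus d_+$. By \eqref{chi} and Lemma~\ref{formulas}, $\ka=h(\tau)$ for a real M\"obius function $h$. Both $\ka$ and $\tau$ have negative derivatives at $b$, and $\tau(b)=0$. So with $m=\ka(b)$ we have $e(m)>0$ and
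\begin{equation}\label{h}
h(t)=m+e(m)\frac{\gamma t}{1-\beta t},\qquad\gamma>0,\quad\beta\in\R .
\end{equation}
As $\zeta$ runs from $b$ to $a$, $t=\tau(\zeta)$ runs from $0$ to $-\eps$. Meanwhile $e(\ka)/e(m)=(1-\beta t+\eps\gamma t)/(1-\beta t)$ stays finite and positive. Hence $\rho:=1+\beta\eps>\gamma\eps^2$.

Let $\Y_0$ be the Jacobi matrix with diagonal $0,\ \beta+\gamma\eps,\ \beta+\gamma\eps,\dots$ and off-diagonal $\sqrt\gamma,\ \sqrt{\gamma\rho},\ \sqrt{\gamma\rho},\dots$, in the state given by the first basis vector. By the continued fraction expansion, $H=y-1/G_{\Y_0}(y)$ satisfies $H(y-\beta-\gamma\eps-\rho H)=\gamma$. Equivalently, $H(y-H)=(\gamma+\beta H)e(H)$. Since $T_{\Y_0}(y)=e(H)/(y-H)$, this says that $\ka_{\Y_0}(t)=\gamma t/(1-\beta t)$.

Moreover $e(\Y_0)=LL^*$, where $L$ is lower bidiagonal with diagonal $1,\sqrt\rho,\sqrt\rho,\dots$ and subdiagonal entries $\eps\sqrt\gamma$. The operator $L$ is invertible because $\rho>\gamma\eps^2$. So $\Y=m+e(m)\Y_0$ has $e(\Y)$ positive and $\ka_\Y=h$. Uniqueness holds because $\ka_\Y$ determines the law.

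(b) By \eqref{conv} and \eqref{param}, $T_\U^{-1}(\tau(\zeta))=s_\zeta+e(s_\zeta)\ka(\zeta)=z_\zeta$ near $\zeta=b$. So $T_\U(z_\zeta)=\tau(\zeta)$ and $\Omega(z_\zeta)=s_\zeta$. By Lemmas~\ref{transform} and~\ref{formulas}, $T_\U$ is a constant multiple of the transform of $\mu_{\theta'}$. The two probability measures are then proportional, hence equal. Formula \eqref{overlap} follows from Lemma~\ref{kernel}.
\end{proof}

\section{Proofs of Sec.~\ref{sec4}}

\subsection{Proof of Theorem~\ref{direct}}
\begin{proof}
Take free $\tilde\U\sim\mu_{\theta'}$ and $\tilde\V\sim\nu_{\theta'}$, and put $\tilde\X=f_{\theta'}(\tilde\U)\circ_{\eps'}\tilde\V$. It is enough to show that $(\X,\U)$ and $(\tilde\X,\tilde\U)$ have the same joint moments. They have the same overlap measure, by the symmetry of \eqref{overlap}. We will show that they also have the same liberation gradient in the sense of Voiculescu \cite{V6}. As with the loop equations of two-matrix models \cite{EO}, this determines the remaining moments.

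\textbf{Step 1.} We reduce the problem to a small open set of parameters.

A joint moment of $(\X,\U)$ is a polynomial in $\eps$, in the moments of $\Y$ and in the numbers $\fif(\X^i\A^j)$. These depend continuously on balanced $\theta$. A balanced $\theta$ with $k=0$ is a limit of balanced ones with $k>0$, so we may fix $k>0$. In the notation of Remark~\ref{hat}, the balanced parameters are then exactly
\[
(\hat a,\hat b,\hat c,\hat d)=(x_1x_2,\ x_3x_4,\ x_1x_3,\ x_2x_4),\qquad (x_1,\dots,x_4)\in(-1,1)^4 .
\]
The constants $m,\beta,\gamma$ in \eqref{h}, and hence the moments of both pairs, are real-analytic in $(x_i)$. So it suffices to treat a non-empty open set of $(x_i)$.

We may therefore assume that $\hat a\hat b\hat c\hat d\ne0$, that $a,b,c_+,d_+$ are distinct, and that $a_+,b_+,c,d$ are distinct. Then $\eps\ne0$, and $\tau$ has simple poles at $-c_+$ and $-d_+$. By Lemma~\ref{formulas},
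\[
y_0:=h(\infty)=\ka(-c_+)=\ka(-d_+)
\]
is finite and $e(y_0)\ne0$. At $(x_i)=0$ we have $\chi_{a_{++},b}=\chi_{c_+,d_+}$, so $\beta=0$. Hence for small $(x_i)$ the point $y_0=m-e(m)\gamma/\beta$ lies outside the spectrum of $\Y$. We assume this too, and likewise for $\theta'$.

\textbf{Step 2.} We derive a relation between the moments of $(\X,\U)$.

Write $(h(t)-y_0)(t+t_0)=\lambda\,e(y_0)$ with real $t_0$ and $\lambda\ne0$. Substitute $t=e(y)G-\eps$ and $h(t)=y-1/G$, where $G=G_\Y(y)$. The result is
\[
G^2-\psi(y)G+\frac{\const}{(y-y_0)e(y)}=0,\qquad\psi(y)=\frac{1+\lambda}{y-y_0}+\frac{\const}{e(y)} .
\]
So $\fif(\psi(\Y)(y-\Y)^{-1})-G^2$ is a rational function of $y$ whose only possible poles are $y_0$ and $-1/\eps$. It is analytic off the spectrum of $\Y$ and vanishes at $\infty$, hence it is zero. This means that
\[
\fif(\psi(\Y)Z)=\sum_{Z=Z_1\Y Z_2}\fif(Z_1)\fif(Z_2)
\]
when $Z$ is a power of $\Y$. A conjugate variable is unchanged when a free algebra is adjoined \cite[Prop.~3.6]{V5}. That is, the same identity holds for all words $Z$ in $\Y$ and elements of $W^*(\X)$.

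Let $\omega=e(\A)^{1/2}$ and $M(x)=f_\theta(x)+y_0\,e(f_\theta(x))$. This is a M\"obius function, and $D=\U-M(\X)=\omega(\Y-y_0)\omega$ is invertible. Apply the last identity to $\omega^{-1}Z\omega^{-1}$, where $Z$ is now a word in $\U$ and elements of $W^*(\X)$. We get
\begin{equation}\label{sd}
\fif\big([(1+\lambda)D^{-1}+\const\cdot e(\U)^{-1}]\,Z\big)=\sum_{Z=Z_1\U Z_2}\fif(Z_1)\fif(Z_2).
\end{equation}
Consider a word $Z=Z_1\cdots Z_n$ whose letters are continuous functions of $\U$ (label $\delta_i=1$) or of $\X$ (label $\delta_i=0$). Put
\[
\Delta(Z)=(\delta_n-\delta_1)\fif(Z)+\sum_{i=1}^{n-1}(\delta_i-\delta_{i+1})\,\fif(Z_1\cdots Z_i)\,\fif(Z_{i+1}\cdots Z_n).
\]
Also put $j(S_1,S_2)=[(S_1-S_2)^{-1},S_1]$. Formula \eqref{sd}, applied to $\U Z-Z\U$, gives
\begin{equation}\label{lib}
\Delta(Z)=(1+\lambda)\,\fif\big(j(\U,M(\X))\,Z\big).
\end{equation}
This holds first for polynomial letters, and then for continuous ones by approximation.

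Interchanging the labels changes the sign of $\Delta$. So, with the labels as above, the second pair satisfies
\begin{equation}\label{lib2}
\Delta(Z)=-(1+\lambda')\,\fif\big(j(\tilde\X,M'(\tilde\U))\,Z\big),
\end{equation}
where $\lambda'$ and $M'$ are attached to $\theta'$.

\textbf{Step 3.} We show that \eqref{lib} and \eqref{lib2} are the same relation.

First, $M'=M^{-1}$. Put $w_\zeta=1/(d^2-\zeta_+^2)$. Then $f_\theta(w_\zeta)=s_\zeta$ and $z_\zeta-M(w_\zeta)=e(s_\zeta)(\ka(\zeta)-y_0)$. So
\[
z_\zeta=M(w_\zeta)\qquad\text{for }\zeta\in\{a,\ b,\ -c_+,\ -d_+\},
\]
where at $\zeta=b$ both sides are $\infty$. The involution $\zeta'=-\zeta_+$ exchanges the roles of $z_\zeta$ and $w_\zeta$ when $\theta$ is replaced by $\theta'$. It maps these four points to $-a_+,-b_+,c,d$. Hence $w_\zeta=M'(z_\zeta)$ at the same four points. The four values of $z_\zeta$ are distinct, so $M\circ M'$ is the identity.

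Second, $\lambda'=\lambda$. By its definition, $\lambda$ is the residue at $-c_+$, and also at $-d_+$, of
\[
\tau\,\frac{d\ka}{e(\ka)}=\tau\,\frac{dz_\zeta}{e(z_\zeta)}-\tau\,\frac{ds_\zeta}{e(s_\zeta)} .
\]
Let $n_1,\dots,n_4$ be the four terms on the right of \eqref{pf} for $(a,b,c_+,d_+)$, divided by their sum. Define $m_1,\dots,m_4$ in the same way for $(a_+,b_+,c,d)$. We have $\tau=T_\U(z_\zeta)$ and
\[
\frac{dz_\zeta}{e(z_\zeta)}=\frac{2\zeta\,d\zeta}{(a^2-\zeta^2)(b^2-\zeta^2)}.
\]
So by Lemma~\ref{transform} the first form has residues $2n_3$ and $2n_4$ at $-c_+$ and $-d_+$. The same computation with $\tau=T_\A(s_\zeta)$, in the variable $\zeta_+$, gives $2m_3$ and $2m_4$ for the second form. Thus $\lambda=n_3+n_4-m_3-m_4$. Symmetrically, $\lambda'=m_1+m_2-n_1-n_2$. These are equal because $\sum n_i=\sum m_i=1$.

Third, $j$ is antisymmetric and is unchanged when an affine map is applied to both arguments. It is also unchanged by inversion, because
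\[
(S_1^{-1}-S_2^{-1})^{-1}=-S_1(S_1-S_2)^{-1}S_2=-S_2(S_1-S_2)^{-1}S_1 .
\]
The function $M$ is finite on the spectra of $\tilde\X$ and $M'(\tilde\U)$. Therefore $j(\tilde\X,M'(\tilde\U))=j(M(\tilde\X),\tilde\U)=-j(\tilde\U,M(\tilde\X))$, and both pairs satisfy \eqref{lib}.

\textbf{Step 4.} We show that \eqref{lib} and the overlap measure determine the moments.

Let $P$ be a word of length $n-2$ in $\U$ and $M(\X)$. Apply \eqref{lib}, extended linearly, to $Z=DPD$. The right-hand side is $(1+\lambda)\fif([M(\X),\U]P)$. On the left, the terms $(\delta_n-\delta_1)\fif(Z)$ add up to $\fif([M(\X),\U]P)$. All other terms involve only moments of length less than $n$. Since $\lambda\ne0$, the number $\fif([M(\X),\U]P)$ is determined by the shorter moments.

Suppose that the two pairs have equal moments of length less than $n$ in these letters. By traciality, the difference of their moments for a word of length $n$ does not change when two adjacent letters are swapped. The difference vanishes for the words $M(\X)^i\U^{n-i}$, since the overlap measures agree. So it vanishes for all words of length $n$. By induction, and since $M$ is invertible, the two pairs have the same joint distribution.
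\end{proof}

\subsection{Proof of Corollary~\ref{minus}}
\begin{proof}
Let $\X_0,\Y_0,\U_0,\V_0$ be the variables of Theorem~\ref{direct} for $\theta=\theta'=(0;1,2,1,2)$. Here $e(x)=e'(x)=1-3x$. Put $\X=\frac58e(\X_0)$. It has the law of $\frac58(\xi+1)/(\xi+4)$ with $\xi\sim\W_0(2,3,1,2)$, which is the stated one. Also $e(f_\theta(\X_0))=\frac38(1-\X)^{-1}$.

From $\tau(1)=-\eps=3$ we get $\tau=90(\chi_{2,3}-\frac1{20})$. Hence $e(\ka)=1-2\chi_{2,3}=\frac9{10}-\frac{\tau}{45}$. So $\Y=\frac{15}{64}e(\Y_0)$ has $S_\Y(t)=64/(t+\frac{27}2)$, which is the stated free--Poisson law. Finally $\U=\frac58e(\U_0)$ and $\V=\frac{15}{64}e(\V_0)$.
\end{proof}

\section{Proofs of Sec.~\ref{sec5}}

\subsection{Proof of Theorem~\ref{main}}
\begin{proof}
By (T1) we may assume that $\fif(\Y)=\fif(\V)=0$. Then $\fif(\U|\X)=\A$ and $\fif(\X|\U)=\B$. If $\B$ were a scalar, $\X$ would be free from $\U$, and $\A$ would be a scalar. If $\V$ were a scalar, $\X$ would commute with $\U$ and hence with $\Y$. Both are impossible. So the hypotheses are symmetric, and every statement below has a primed version. Let $\mu$ and $\mu'$ be the laws of $\X$ and $\U$.

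\textbf{Step 1.} We describe the overlap measure $\sigma$.

Let $E$ be the set of real $u$ at which $\Omega$ has a finite non-real non-tangential limit $\Omega(u)$ from $\C^+$. It lies in the spectrum of $\U$, because $T(u+i0)=T_\A(\Omega(u))$ is not real. By \eqref{sigmax}, the absolutely continuous part of $\sigma_x$ is carried by $E$ and has there the positive density
\begin{equation}\label{dens}
\frac{e(f(x))\,\Im\Omega(u)}{\pi\, e(u)\,|\Omega(u)-f(x)|^2}.
\end{equation}
The singular part is carried by $\{u:\Omega(u+i0)=f(x)\}$. Thus on $\R\times E$ the measure $\sigma$ is equivalent to $\mu\otimes\mathrm{Leb}$, and off this set $f(x)=\Omega(u+i0)$ holds $\sigma$-almost everywhere.

If $E$ were Lebesgue null, we would have $\|\A-q(\U)\|_2^2=\int(f(x)-q(u))^2d\sigma=0$ for a bounded Borel $q$. Then $\A$ would commute with $\U$, and so with $\Y$. Hence $E$ and $E'$ have positive Lebesgue measure.

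On $E'\times\R$ the measure $\sigma$ is equivalent to $\mathrm{Leb}\otimes\mu'$. Looking at $E'\times(\R\setminus E)$ we conclude:
\begin{equation}\label{dich}
\text{if }\mu'(E)<1,\text{ then $f$ is almost everywhere constant on }E'.
\end{equation}

\textbf{Step 2.} We compute one mixed moment in two ways.

Let $I=(K,\infty)$. Enlarge $K$ so that $T$ is injective on $\{|z|>K\}$, and so that $e(v)\ne0$, $\Omega(v)>\|\A\|$ and $T(v)\notin\{0,-\eps\}$ for $v\in I$. Put
\[
N(z)=\fif(\X R_0(z))=\fif(\B R(z)),\qquad Q(z,v)=\frac{N(z)-N(v)}{T(z)-T(v)} .
\]
For every real $t$, the function $N-tT$ is the Cauchy transform of the non-zero measure $(g-t)e\,d\mu'$. So
\begin{equation}\label{nonconst}
N-tT\ \text{ is not constant.}
\end{equation}
Fix $v\in I$. For $u\in E$ we take boundary values from above and define real numbers $\alpha(u),\beta(u)$ by
\begin{equation}\label{ab}
J(u,v)\big(Q(u,v)-g(u)\big)=\alpha(u)+\beta(u)\Omega(u).
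\end{equation}
For bounded Borel $p$ and $q$ let $\Phi(p,q)=\fif\big(q(\U)(\X-\B)R(v)p(\X)\big)$.

Proposition~\ref{two}(a) with $Z=\X$ gives
\[
\fif\big(R(z)\X R(v)p(\X)\big)=\int p(x)\,\frac{x\,e(f(x))+J(z,v)Q(z,v)}{\Omega(v)-f(x)}\cdot\frac{e(f(x))}{\Omega(z)-f(x)}\,\mu(dx).
\]
The left-hand side is the Cauchy transform of the measure $q\mapsto\fif(e(\U)q(\U)\X R(v)p(\X))$, which is absolutely continuous on $E$. We compute its density there as a jump. For real $r_0,r_1,s$ we have
\begin{equation}\label{rule}
\Im\frac{r_0+r_1\Omega}{\Omega-s}=(r_0+r_1s)\,\Im\frac1{\Omega-s}.
\end{equation}
By \eqref{ab} and the first formula in \eqref{J}, $JQ=\alpha+\beta\Omega(u)+g(u)J$ is an affine expression in $\Omega(u)$ with real coefficients. By \eqref{rule}, taking the jump replaces $\Omega(u)$ by $f(x)$ in this expression. This gives
\[
\alpha(u)+\beta(u)f(x)-g(u)e(f(x))+\frac{g(u)e(u)}{v-u}\,(\Omega(v)-f(x)).
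\]
The last term is cancelled in $\Phi$ by the contribution of $\B R(v)$. So for $q$ supported in $E$,
\begin{equation}\label{way1}
\Phi(p,q)=\int p(x)q(u)\,\frac{(x-g(u))\,e(f(x))+\alpha(u)+\beta(u)f(x)}{\Omega(v)-f(x)}\,d\sigma .
\end{equation}

On the other hand, the primed version of Proposition~\ref{two}(b) gives
\begin{equation}\label{other}
\fif\big((\X-\B)R(v)R'(w)\,|\,\U\big)=C(w)\,e'(\B)(\Omega'(w)-\B)^{-1}
\end{equation}
with a scalar $C(w)$. Taking $\fif$ shows that $C$ is a quotient of Cauchy transforms, with finite limits almost everywhere on $E'$. Write these limits as $C(x\pm i0)=r_0(x)+r_1(x)\Omega'(x\pm i0)$. The same jump computation, now in $w$, gives for $p$ supported in $E'$
\begin{equation}\label{way2}
\Phi(p,q)=\int p(x)q(u)\,\big(r_0(x)+r_1(x)g(u)\big)\,d\sigma .
\end{equation}

\textbf{Step 3.} We show that $g$ is not constant on $E$, and obtain a functional equation.

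Suppose that $g=t$ almost everywhere on $E$. The operators $R'(w)$ span a dense subspace of $C^*(1,\X)$. So by \eqref{other} and Proposition~\ref{sub}, both $\fif((\X-\B)R(v)p(\X)|\U)$ and $\fif(p(\X)|\U)$ are functions of $\B$ for every continuous $p$. As functions of $u$ they are therefore constant on $E$.

Hence the conditional law of $x$ given $u\in E$, which is equivalent to $\mu$, does not depend on $u$. Neither does the fraction in \eqref{way1}. Since $f$ is not $\mu$-almost everywhere constant, $\alpha$ and $\beta$ are constants. By the Luzin--Privalov theorem,
\[
J(z,v)(Q(z,v)-t)=\alpha+\beta\,\Omega(z),\qquad z\in\D .
\]
As $z\to\infty$, $Q$ stays bounded and $J\to\eps(v-\Omega(v))$. So $\beta=0$, and also $\alpha=0$ if $\eps=0$. If $\eps\ne0$, let $z\to-1/\eps$. Then $J\to0$ and $Q$ stays bounded, so again $\alpha=0$. The function $J(\cdot,v)$ is not real on $E$, so it is not identically zero. Hence $Q(\cdot,v)=t$, contrary to \eqref{nonconst}.

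Thus $g$ is not constant on $E$, and $f$ is not constant on $E'$. By \eqref{dich}, $\mu'(E)=\mu(E')=1$. In particular both laws are absolutely continuous. The integrands in \eqref{way1} and \eqref{way2} agree almost everywhere on $E'\times E$. So for almost every $x\in E'$, the function $\alpha(u)+\beta(u)f(x)$ is affine in $g(u)$. Using two different values of $f(x)$, we see that $\alpha$ and $\beta$ are affine in $g$.

We have proved that for each $v\in I$ there is a real polynomial $L_v(s,t)$, of degree at most one in each variable, such that
\begin{equation}\label{star}
J(u,v)\big(Q(u,v)-g(u)\big)=L_v\big(\Omega(u),g(u)\big)\qquad\text{for almost all }u\in E .
\end{equation}

\textbf{Step 4.} We show that $g$ is rational.

For a fixed $v$, equation \eqref{star} is linear in $g(u)$. By the second formula in \eqref{J}, the coefficient of $g(u)$ has imaginary part $\pm\big(\frac{e(v)}{u-v}+\const\big)\Im\Omega(u)$, which vanishes for at most one $u$. Solving for $g$, we find a meromorphic function on $\D$, real on $I$, whose non-tangential limits from both sides equal $g$ almost everywhere on $E$. We denote it by $g$ as well. By the Luzin--Privalov theorem, \eqref{star} holds for every $v\in I$ with $u$ replaced by $z\in\D$.

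Let $I_0\subset I$ be an interval without poles of $g$, and let $z,v\in I_0$. The functions $J$ and $Q$ are symmetric. Subtracting \eqref{star} for $(z,v)$ from \eqref{star} for $(v,z)$ therefore eliminates $Q$:
\[
F(z,v):=J(z,v)\big(g(z)-g(v)\big)=L_z\big(\Omega(v),g(v)\big)-L_v\big(\Omega(z),g(z)\big).
\]
The right-hand side is a sum of eight products of a function of $z$ and a function of $v$. So the functions $F(z,\cdot)$, $z\in I_0$, lie in a space $\mathcal S$ of functions on $I_0$ with $\dim\mathcal S\le8$.

Membership in $\mathcal S$ is expressed by linear relations among finitely many values. Such relations survive analytic continuation in $z$ and passage to limits. Hence $F(u+i0,\cdot)-F(u-i0,\cdot)\in\mathcal S$ for almost all $u\in E$. By \eqref{J} this difference is
\[
v\mapsto 2i\,\Im\Omega(u)\;e(v)\,\frac{g(u)-g(v)}{u-v}.
\]
Nine such functions, for distinct $u_1,\dots,u_9$, are linearly dependent. This gives
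\[
g(v)\sum_j\frac{\gamma_j}{u_j-v}=\sum_j\frac{\gamma_j\,g(u_j)}{u_j-v}
\]
with constants $\gamma_j$ that are not all zero. So $g$ is a non-constant real rational function, and so is $f$.

\textbf{Step 5.} We show that $g$ has degree one.

Compute the density of $\sigma$ from \eqref{dens} and from its primed version. This gives positive functions $n$ and $n'$ such that
\[
n(u)\,|\Omega(u)-f(x)|^2=n'(x)\,|\Omega'(x)-g(u)|^2\qquad\text{almost everywhere on }E'\times E .
\]
Both $f$ and $g$ take infinitely many values. Lagrange interpolation at three values of $f$ yields a real polynomial $P(s,t)$, of degree at most two in each variable, such that
\begin{equation}\label{P}
\begin{aligned}
P(s,g(u))&=n(u)\,(s-\Omega(u))(s-\overline{\Omega(u)}),\\
P(f(x),t)&=n'(x)\,(t-\Omega'(x))(t-\overline{\Omega'(x)})
\end{aligned}
\end{equation}
for almost all $u\in E$ and $x\in E'$. By the Luzin--Privalov theorem, $P(\Omega(z),g(z))=0$ on $\C^+$.

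Choose $u_0\in E$ satisfying \eqref{P}, such that $t=g(u_0)$ is a regular value of $g$ different from $g(\infty)$. Let $g(z)=t$ with $\Im z\ge0$. The only root of $P(\cdot,t)$ in the closed upper half-plane is $\Omega(u_0)$. So $\Omega(z)=\Omega(u_0)$, as a limit from $\C^+$ if $z$ is real. The values $T(z)$ and $N(z)$ depend only on $\Omega(z)$, and hence $Q(z,v)=Q(u_0,v)$.

By \eqref{nonconst} we can choose $v\in I$ with $Q(u_0,v)\ne t$. Then \eqref{star} gives $J(z,v)=J(u_0,v)$. The second formula in \eqref{J} now gives $z=u_0$. Since $g$ is real, $t$ has exactly one preimage. So $g$ is a M\"obius function, and so is $f$.

\textbf{Step 6.} We determine $\Omega$ and $\Omega'$.

Let $\Theta(t)$ be the discriminant of $P(\cdot,t)$. It is a polynomial of degree at most four. Almost every $u\in E$ has $\Theta(g(u))<0$. Conversely, every real $u$ with $\Theta(g(u))<0$ lies in $E$, by the argument of Step~5. In particular the open set $\{\Theta<0\}$ is non-empty and bounded.

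The function $\partial_sP(\Omega(z),g(z))$ is an analytic square root of $\Theta(g(z))$ on $\C^+$. By \eqref{P} its boundary values lie in $i(0,\infty)$ almost everywhere on $E$. If $\{\Theta<0\}$ had two components, exactly two zeros of $\Theta$, counted with multiplicity, would separate them. The square root would then have opposite signs on the two. So $\{\Theta<0\}$ is a single interval $(t_1,t_2)$. The polynomial $\Theta(t)/((t-t_1)(t-t_2))$ is non-negative on $\R$, has degree at most two, and has no simple non-real zero. Hence it is a square.

It follows that the spectrum of $\U$ is an interval $[u_1,u_2]$, and that $\Omega(z)=s_\zeta$ is a real rational function of
\[
\zeta=\sqrt{(z-u_2)/(z-u_1)},\qquad\Re\zeta>0 .
\]
Write $z=z_\zeta$ and $t_\zeta=g(z_\zeta)$. Both are M\"obius functions of $\zeta^2$, and $P(s_\zeta,t_\zeta)=0$.

The function $s_\zeta$ is not even, because $\Omega$ is not real on $E$. So the preimages $\zeta$ of a generic value $s$ give distinct roots $t_\zeta$ of $P(s,\cdot)$, and $s_\zeta$ has degree at most two. For $s=f(x)$, with almost any $x\in E'$, these roots are not real, so neither are the preimages. Therefore $s_\zeta$ has degree exactly two and has two critical points in $\R\cup\{\infty\}$.

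Such a function is real on the circle or line $\Gamma$ that crosses $\R$ orthogonally at the critical points. Since $\Omega$ is not real off $\R$, $\Gamma$ does not meet $\{\Re\zeta>0\}$. Since $s_\zeta$ is not even, $\Gamma$ is not the imaginary axis. So the critical points lie in $[-\infty,0]$ and are not both in $\{0,\infty\}$. Replacing $\zeta$ by a positive multiple of $\zeta$ or of $1/\zeta$, we move them to $-1$ and $-1/k$ with $k\in[0,1)$. Then $s_\zeta$ is a M\"obius function of $\zeta_+^2$.

Let $b>0$ be the pole of $z_\zeta$. By (T2) we may assume that $z_\zeta=1/(b^2-\zeta^2)$. The spectrum of $\U$ is then $[0,b^{-2}]$. As $e$ is positive on it, $\eps=a^2-b^2$ for some $a>0$. Since $\Omega(z)/z\to1$,
\[
s_\zeta=\const+\frac{\ell_0}{b_+^2-\zeta_+^2},\qquad \ell_0=\frac{(1-k)\,b_+}{b\,(1+kb)^2}>0 .
\]
If $a=b$, then $\ell_0=\ell$. If $a\ne b$, then $e(s_a)=0$ because $\Omega(-1/\eps)=-1/\eps$, and so $e(s_\zeta)$ is a positive multiple of $e(\ell/(b_+^2-\zeta_+^2))$. The change (T1) replaces $\Omega$ by $\Omega+m\,e(\Omega)$. In both cases it brings $s_\zeta$ to the form \eqref{param}.

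Now put $w_\zeta=f^{-1}(s_\zeta)$ and $\zeta'=-\zeta_+$, so that $\zeta=-\zeta'_+$. Then $w_\zeta$ is a M\"obius function of $(\zeta')^2$, and $t_\zeta$ is a M\"obius function of $(\zeta'_+)^2$. For generic $w$, the two roots of $P(f(w),\cdot)$ are the values of $t_\zeta$ at the two points $\pm\zeta'$ over $w$. For real $w$ they are non-real exactly when $\zeta'$ is imaginary. So the spectrum of $\X$ is the image of the imaginary $\zeta'$-axis, and $\Omega'(w_\zeta)=t_\zeta$ on one of the half-planes $\pm\Re\zeta'>0$.

The left half-plane contains the points with $\zeta\in i\R\setminus\{0\}$. There $t_\zeta$ is real and $w_\zeta$ is not. Hence $\Omega'(w_\zeta)=t_\zeta$ holds on the right half-plane. The normalization above therefore applies to the second equation, in the variable $\zeta'$ and with the same $k$. It does not alter $\U$, $\A$ or $\Y$, and it produces $c,d>0$.

With $\theta=(k;a,b,c,d)$ we now have $f=f_\theta$, $g=f_{\theta'}$ and $\eps'=c^2-d^2$. The hypothesis of Lemma~\ref{kernel} holds in both directions.

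\textbf{Step 7.} We identify the laws and show that $\theta$ is balanced.

Let $p(\xi)$ and $p'(\eta)$ be the marginal densities of $\sigma$ in the coordinates $\xi,\eta$. Lemma~\ref{kernel} and its primed version give two expressions for the joint density. The factor $\Pi$ cancels, and
\[
p(\xi)\,\frac{(\xi+a_+^2)(\xi+b_+^2)(\xi+c^2)(\xi+d^2)}{(1+k\xi)\sqrt\xi}
=\const\cdot p'(\eta)\,\frac{(\eta+a^2)(\eta+b^2)(\eta+c_+^2)(\eta+d_+^2)}{(1+k\eta)\sqrt\eta}.
\]
Both sides are constant. So $\X\sim\mu_\theta$, $\U\sim\mu_{\theta'}$ and $T(z_\zeta)=\tau(\zeta)$. By \eqref{conv}, $\Y$ satisfies \eqref{cond}.

We use \eqref{star} once more. It was derived for centered $\Y$ and $\V$. Trivial changes alter $\tau$ and $\ka$ only by affine maps, so we may return to that normalization for the next three displays. Let $g_0$ be the denominator of $g$. It has constant sign on the spectrum of $\U$, so
\[
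N(z)-N(v)-g(z)\big(T(z)-T(v)\big)=(z-v)\int\frac{g(u)-g(z)}{u-z}\,\frac{e(u)}{v-u}\,\mu'(du)=\frac{(z-v)\,C_v}{g_0(z)}
\]
with $C_v\ne0$. For $z=z_\zeta$ and $v=z_{\zeta_1}$, formula \eqref{J} can be written as
\[
(z-v)J(z,v)=e(s_\zeta)\,e(s_{\zeta_1})\,\big(\ka(\zeta_1)-\ka(\zeta)\big).
\]
Thus \eqref{star} becomes an identity between rational functions of $\zeta$:
\[
C_v\,e(s_\zeta)\,e(s_{\zeta_1})\,\big(\ka(\zeta_1)-\ka(\zeta)\big)=g_0(z_\zeta)\,\big(\tau(\zeta)-\tau(\zeta_1)\big)\,L_v(s_\zeta,t_\zeta).
\]

Put $r=c_+\oplus d_+$ and $r'=a_+\oplus b_+$. Suppose that $kr^2\ne1$. By \eqref{chi} and Lemma~\ref{formulas}, $\tau$ has degree two, and the involution $\iota$ with $\tau\circ\iota=\tau$ exchanges $0$ and $-r$. Setting $\zeta=\iota(\zeta_1)$ in the last identity, for generic $v\in I$, we obtain $\ka\circ\iota=\ka$. So $\chi_{a_{++},b}(-r)=\chi_{a_{++},b}(0)$. By \eqref{chi} this means that $r=a_{++}\oplus b=r'$.

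If $k(r')^2\ne1$, the primed argument gives the same conclusion. In the remaining case $r=r'=k^{-1/2}$. Since $x\mapsto x_{++}$ is injective, $a\oplus b=c\oplus d$. So $\theta$ is balanced, and $\Y\sim\nu_\theta$ by Proposition~\ref{noise}(a).
\end{proof}

\subsection{Proof of Corollary~\ref{multcor}}
\begin{proof}
Suppose that $\U$ and $\V$ are free. Subtracting $1$ from all six variables in \eqref{mult} gives a system of HV type with $\eps=\eps'=1$. Trivial changes keep $\eps$ and $\eps'$ non-zero, and multiply $e(\U)$, $e(\A)$, $e'(\X)$, $e'(\B)$ by positive constants. For the system of Theorem~\ref{main} these four variables are the stated fractions.

Conversely, assume the stated distributions. The laws of $f(\X)$ and $\U$ determine the $S$--transform of $\Y$. So, up to constants, $\X$ and $\Y$ have the joint distribution of $e'(\X_0)$ and $e(\Y_0)$, where $\X_0\sim\mu_\theta$ and $\Y_0\sim\nu_\theta$ are free. Theorem~\ref{direct} shows that $\U$ and $\V$ are free. It also shows that every $\theta$ as in the statement occurs.
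\end{proof}

\subsection{Proof of Proposition~\ref{regr}}
\begin{proof}
Fix $k\in(0,1)$. Take $\theta$ that is \emph{not} balanced, with $a\ne b$, $c\ne d$ and with $\hat a,\hat b,\hat c,\hat d$ small and non-zero. We first find $\Y$ satisfying \eqref{cond}, by a perturbation argument of the kind used in \cite{BV}.

We have
\[
\chi_{c,d}(\zeta)=\frac{k(1+\hat c)(1+\hat d)\,\hat\zeta}{(1-\hat c\hat\zeta)(1-\hat d\hat\zeta)}.
\]
So as $\hat a,\hat b,\hat c,\hat d\to0$, the functions $\ka$ and $\tau/e(\ka)$ converge, locally uniformly in $\hat\zeta\in\C$, to increasing affine functions. Hence $\ka=r(\tau/e(\ka))$, where $r$ is analytic on an arbitrarily large disc, real on the real axis, and close there to the $r$--transform of a semicircle law. After an affine normalization, $r(G)$ is close to $G$ for $|G|\le6$.

Apply Rouch\'e's theorem to the equation $1+Gr(G)=yG$. For $|y|>3$ it has one root $G(y)$ with $|G|<1/2$, and $G(y)\sim1/y$. For $|y|\le4$ it has two roots with $|G|<6$. Their discriminant is analytic in $y$ and close to $y^2-4$, so it has just two zeros $y_\pm$, which are simple, real and close to $\pm2$. Thus $G(y)$ continues analytically to $\C\setminus[y_-,y_+]$. It has continuous boundary values, and $\Im G(y+i0)<0$ on $(y_-,y_+)$. So it is the Cauchy transform of a probability density on this interval.

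Undoing the normalization, we get a variable $\Y_0$ with $r$--transform $r$ and with norm bounded uniformly in $\theta$. Since $\eps$ is small, $e(\Y_0)$ is positive. By \eqref{kappa}, $\Y_0$ satisfies \eqref{cond}.

Let $\X_0\sim\mu_\theta$ be free from $\Y_0$, and let $\U_0=f_\theta(\X_0)\circ_\eps\Y_0$. Put
\[
\X=e'(\X_0),\quad\Y=e(\Y_0),\quad\U=e(\U_0),\quad f(\X)=e(f_\theta(\X_0)),\quad g(\U)=e'(f_{\theta'}(\U_0)).
\]
By Proposition~\ref{noise}(b), the overlap measure of $\X_0$ and $\U_0$ is \eqref{overlap}. For all $c,d>0$,
\[
I_{c,d}(\eta):=\int_0^\infty\frac{(1+k\xi)\sqrt\xi\,d\xi}{(\xi+c^2)(\xi+d^2)\,\Pi(\xi,\eta)}=\frac{\const}{(\eta+c_+^2)(\eta+d_+^2)},
\]
because the measure in Lemma~\ref{kernel} has mass one for the balanced parameter $(k;c,d,c,d)$. The variable $\X$ corresponds to $(\xi+c^2)/(\xi+d^2)$, and $g(\U)$ to $(\eta+c_+^2)/(\eta+d_+^2)$. Therefore
\[
\fif(\X|\U)=\frac{I_{d,d}}{I_{c,d}}=\const\cdot g(\U),\qquad \fif(\X^{-1}|\U)=\frac{I_{c,c}}{I_{c,d}}=\const\cdot g(\U)^{-1}.
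\]
So $\fif(\V|\U)$ and $\fif(\V^{-1}|\U)$ are scalars.

Suppose that $\U$ and $\V$ were free. Then $\X_0,\Y_0,\U_0$ would belong to a system of HV type with $\Omega(z_\zeta)=s_\zeta$ and $T(z_\zeta)=\tau(\zeta)$. Since $\hat c\hat d\ne0$, we have $k(c_+\oplus d_+)^2\ne1$. Step~7 of the proof of Theorem~\ref{main} would show that $\theta$ is balanced, contrary to its choice.
\end{proof}

\end{document}
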